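\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\eff}{eff}
\def\bN{\mathbb{N}}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bP{\mathbb{P}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\ri{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Efficiency bounds for conditional variance tests]{Sharp efficiency bounds for normality tests based on conditional second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

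\begin{abstract}
In this paper we determine how far the 20/60/20 normality test of Jelito and Pitera can be improved by refining its partition. We cut the ordered sample into disjoint blocks of consecutive ranks, fixed in advance, and allow every test that depends on the block variances and the overall variance. If all blocks grow but stay small relative to the sample, then the best local efficiency in the $k$th Hermite direction is exactly $5(k-1)/(6k-5)$, which is less than $5/6$. Blocks of a suitable fixed size do strictly better and attain the maximin efficiency over all partitions. For symmetric alternatives this maximin value lies in $(15/19,17/21]$. Next, we show that a block of size proportional to the sample makes some local alternative undetectable. Finally, we deduce that every sequence of partitions with no undetectable local alternative is strictly less efficient against local Student's t alternatives than the original three-block test.
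\end{abstract}

\maketitle

\section{Introduction}

\cite{JP21} turned the 20-60-20 Rule of \cite{JP16} into a test of normality. Their statistic $N$ cuts the ordered sample into a lower, a central, and an upper block, and compares the three block variances. They proved that $N$ is asymptotically normal and found by simulation that it is powerful against fat-tailed and slim-tailed alternatives.

Three variances cannot describe a distribution, but the variances on all quantile intervals determine it up to a shift; see \cite{JP20}. One may therefore expect that with more and more blocks, combined in the best way, the method becomes fully efficient.

In this paper we show that this is false, and we compute the loss. If the blocks grow with the sample size $n$ but are of size $o(n)$, then the best test retains the fraction $5(k-1)/(6k-5)$ of the information in the $k$th Hermite direction. This is $10/13$ for skewness and $15/19$ for kurtosis. The bound covers all measurable functions of the block variances and the overall variance. We also find the exact efficiency for blocks of a fixed size, and show that one finite size is optimal, against all local alternatives at once, among partitions with blocks of size $o(n)$. Its efficiency against Student's t alternatives is at most $17/21\approx0.8095$, whereas that of $N$ is about $0.8125$. All remaining partitions miss some local alternative completely. Thus the undetectable alternatives of $N$ cannot be removed by changing the partition without losing power against the fat tails for which $N$ was designed.

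Conditional variances have also been used to test for stable laws \citep{PCW22} and to measure tail heaviness in risk management \citep{PJPW25}, and balanced partitions with more than three cells are discussed in \cite{BJP26}. We are not aware of an earlier upper bound on the power of this class of tests. The closest efficiency results concern sums of functions of disjoint higher-order spacings \citep{DP79,JZT89}, weighted spacing statistics \citep{HR81}, and the Fisher information in blocks of order statistics \citep{ZG00}. There the spacings, the ranges of the blocks, or the blocks themselves are observed. Here the range of a block is hidden, and this causes the loss. Our problem is an instance of local asymptotic normality under loss of information, a theme developed by \cite{LY88}. The proofs use the exponential representation of spacings \citep{Pyke65} and the characterisation of the normal law by integration by parts \citep{Stein86}. Hermite expansions of quantile-based normality statistics go back to \cite{dWV72}.

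The rest of the paper proceeds as follows. Section~\ref{S:tests} defines the class of tests, and Section~\ref{S:power} states the results on their power. The main proofs are in Section~\ref{S:math}. In Section~\ref{S:example} we compare the bounds with the $N$ test, and Section~\ref{S:conclude} lists what remains open. The estimates of the constants that enter the bounds are proved in Appendix~\ref{A:gamma}.

\section{Conditional variance tests of normality}\label{S:tests}

Let $X_1,\ldots,X_n$ be an i.i.d. sample with order statistics $X_{(i)}$, mean $\overline X$, and variance $\hat\sigma^2$. A \emph{block} is a non-empty set $B\subseteq\{1,\ldots,n\}$ of consecutive integers. We set
\[
\overline X_B:=\frac1{|B|}\sum_{i\in B}X_{(i)},\qquad
\hat\sigma^2_B:=\frac1{|B|}\sum_{i\in B}\big(X_{(i)}-\overline X_B\big)^2 .
\]
A \emph{scheme} is a deterministic sequence $\cB=(\cB_n)$, where $\cB_n$ is a partition of $\{1,\ldots,n\}$ into blocks. It is \emph{fine} if $\max_{B\in\cB_n}|B|/n\to0$.

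Fix a level $\alpha\in(0,1)$. A \emph{$\cB$-test} is a sequence of $[0,1]$-valued measurable functions $\xi_n$ of
\begin{equation}\label{eq:data}
\big(\hat\sigma^2,\ (\hat\sigma^2_B)_{B\in\cB_n}\big)
\end{equation}
such that $\limsup_n\sup\bE[\xi_n]\leq\alpha$, where the supremum is over all normal laws. The $N$ test is an example with three blocks.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z_\alpha:=\Phi^{-1}(1-\alpha)$. Unless stated otherwise, $\bP$ and $\bE$ refer to a standard normal sample. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Phi)$, and $e_k=H_k/\sqrt{k!}$ for the orthonormal Hermite polynomials. For $h\in L^2(\Phi)$ we set
\[
h_k:=\langle h,e_k\rangle,\qquad \Delta_n(h):=\frac1{\sqrt n}\sum_{i=1}^n h(X_i).
\]
Let $\cH$ be the set of non-zero $h$ with $h_0=h_1=h_2=0$. A \emph{local alternative with score} $h\in\cH$ is a sequence of laws $P_n$ on $\bR$ such that
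\[
\sum_{i=1}^n\log\frac{dP_n}{d\Phi}(X_i)=\Delta_n(h)-\tfrac12\|h\|^2+o_{\bP}(1).
\]
The condition $h_1=h_2=0$ removes changes of location and scale. Densities proportional to $(1+h/(2\sqrt n))^2\phi$ show that every $h\in\cH$ is a score, and that every even $h\in\cH$ is the score of a symmetric alternative. Student's t law with $\sqrt n/\vartheta$ degrees of freedom, rescaled to unit variance, has score $\vartheta H_4/4$; cf. \cite{Hjort94}.

The Neyman--Pearson test based on the whole sample has limiting power $\Phi(\|h\|-z_\alpha)$. Accordingly, we define the \emph{efficiency} $\eff(\cB,h)\in[0,1]$ by
\begin{equation}\label{eq:eff}
\sup_{\cB\text{-tests}}\ \liminf_{n\to\infty}\bE_{P_n}[\xi_n]=\Phi\Big(\sqrt{\eff(\cB,h)}\,\|h\|-z_\alpha\Big).
\end{equation}
The test in \eqref{eq:eff} may be tailored to $h$. The efficiency of a single test is defined in the same way, without the supremum.

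\section{Power of the tests}\label{S:power}

The loss caused by a block of size $m$ is described by one constant. For $y\in\bR^m$, let $Q_m(y)$ be the sum of squared deviations of the $m$ points $0,\,y_1,\,y_1+y_2,\ldots,\,y_1+\dots+y_{m-1}$ from their mean. Explicitly,
\begin{equation}\label{eq:Q}
Q_m(y)=\sum_{i,j=1}^{m-1}c^m_{ij}\,y_iy_j,\qquad c^m_{ij}:=\frac{\min(i,j)\,(m-\max(i,j))}{m}.
\end{equation}
This function does not depend on $y_m$, which stands for the gap to the next block and will sometimes be omitted. Let $E=(E_1,\ldots,E_m)$ consist of independent standard exponential variables, and let $\Sigma_m:=E_1+\dots+E_m$. We define
\begin{equation}\label{eq:gamma}
I_m:=\Var\big(\bE[\Sigma_m\mid Q_m(E)]\big),\qquad \gamma_m:=\frac m{I_m}-1,\qquad \gamma_*:=\inf_{m\geq1}\gamma_m .
\end{equation}
Thus $I_m$ is the Fisher information that $Q_m(E)$ carries about the logarithm of the scale of $E$, while $E$ itself carries $m$. For example, $\gamma_1=\infty$ and $\gamma_2=1$.

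\begin{theorem}\label{th:gamma}
We have $\gamma_m\geq3/17$ for every $m$, and $\gamma_m\to1/5$ as $m\to\infty$. Moreover, $\gamma_m<1/5$ for all sufficiently large $m$. In particular, $\gamma_*=\gamma_{m_*}$ for some finite $m_*$, and $3/17\leq\gamma_*<1/5$.
\end{theorem}

For $\gamma>0$ and $h\in\cH$, set
\[
\cE_\gamma(h):=\frac1{\|h\|^2}\sum_{k\geq3}\frac{k-1}{k-1+\gamma k}\,h_k^2 .
\]
Let $\cB^{(m)}$ be the scheme whose blocks have size $m$, except that the last one may be shorter. Our main result is the following.

\begin{theorem}\label{th:main}
Let $\cB$ be a fine scheme and let $h\in\cH$.
\begin{enumerate}[(a)]
\item If $\min_{B\in\cB_n}|B|\to\infty$, then
\[
\eff(\cB,h)=\cE_{1/5}(h)=\frac1{\|h\|^2}\sum_{k\geq3}\frac{5(k-1)}{6k-5}\,h_k^2<\frac56 .
\]
\item If $\cB=\cB^{(m)}$ with $m\geq2$, then $\eff(\cB,h)=\cE_{\gamma_m}(h)$.
\item In all cases $\eff(\cB,h)\leq\cE_{\gamma_*}(h)<17/20$, and the scheme $\cB^{(m_*)}$ attains $\cE_{\gamma_*}(h)$.
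\end{enumerate}
\end{theorem}

The constant $1/5$ has a simple interpretation. To first order, the standard deviation of a long block weights the spacings by the parabola $6u(1-u)$, $u\in[0,1]$, instead of weighting them equally. This parabola has mean $1$ and variance $1/5$. Each block therefore reports its average spacing with additional noise. The dependence on $k$ arises because the spacings of a normal sample are correlated across blocks.

For the schemes that are not fine, the loss is complete in some directions.

\begin{theorem}\label{th:blind}
If a scheme $\cB$ is not fine, then $\eff(\cB,g)=0$ for some $g\in\cH$, and $\eff(\cB,h)\leq1/2$ for some even $h\in\cH$. Both scores can be chosen smooth and compactly supported.
\end{theorem}

Together, these results give the best guarantee that any scheme can offer.

\begin{corollary}\label{cor:maximin}
With the maxima taken over all schemes, we have
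\begin{align*}
\max_{\cB}\ \inf_{h\in\cH}\ \eff(\cB,h)&=\frac2{2+3\gamma_*}\in\Big(\frac{10}{13},\frac{34}{43}\Big],\\
\max_{\cB}\ \inf_{h\in\cH,\ h\text{ even}}\ \eff(\cB,h)&=\frac3{3+4\gamma_*}\in\Big(\frac{15}{19},\frac{17}{21}\Big].
\end{align*}
Both maxima are attained by $\cB^{(m_*)}$.
\end{corollary}

\begin{proof}
The ratio $(k-1)/(k-1+\gamma k)$ increases with $k$. Hence $\cE_\gamma$ is smallest at $e_3$, and among even scores it is smallest at $e_4$. Theorems~\ref{th:gamma} and~\ref{th:main} give the stated values for fine schemes. By Theorem~\ref{th:blind}, the other schemes do worse.
\end{proof}

\section{Mathematical framework and asymptotic results}\label{S:math}

In this section we prove Theorems~\ref{th:main} and~\ref{th:blind}. We use Theorem~\ref{th:gamma}, whose proof in Appendix~\ref{A:gamma} is independent of this section. For the upper bounds we construct a Gaussian component of $\Delta_n(h)$ that is asymptotically independent of the data \eqref{eq:data}. The first lemma converts such a component into a loss of power.

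\begin{lemma}\label{lm:NP}
Let $(\xi_n)$ be a $\cB$-test, $h\in\cH$, $\tau>0$, $\kappa\in\bR$, and let $(T_n)$ be bounded in $L^2$. Suppose that along some subsequence
\begin{equation}\label{eq:stein}
\bE\Big[\eta_n\big(T_n-\ri(s\tau+t\kappa)\big)e^{\ri(sT_n+t\Delta_n(h))}\Big]\to0,\qquad s,t\in\bR,
\end{equation}
both for $\eta_n=\xi_n$ and for $\eta_n=1$. Then
\[
\liminf_{n\to\infty}\bE_{P_n}[\xi_n]\leq\Phi\Big(\sqrt{\|h\|^2-\kappa^2/\tau}-z_\alpha\Big).
\]
\end{lemma}

\begin{proof}
Along a further subsequence, $(\xi_n,T_n,\Delta_n(h))$ converges in distribution to some $(\xi,T,\Delta)$ with $\bE[\xi]\leq\alpha$. By Le Cam's third lemma \citep[Theorem 6.6]{vdV98}, the power converges to $\bE[\xi e^{\Delta-\|h\|^2/2}]$.

Let $\Delta':=\Delta-\kappa T/\tau$ and $\chi(s,t):=\bE[\eta e^{\ri(sT+t\Delta')}]$, where $\eta\in\{\xi,1\}$. Uniform integrability lets us pass to the limit in \eqref{eq:stein}. Replacing $s$ by $s-t\kappa/\tau$, we obtain $\partial_s\chi=-s\tau\chi$, so $\chi(s,t)=e^{-\tau s^2/2}\chi(0,t)$. Thus the law of $(T,\Delta')$ under $\eta\,d\bP$ is a product measure whose first factor is centred normal with variance $\tau$.

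Taking $\eta=1$, we see that $\Delta'$ is centred normal with variance $V:=\|h\|^2-\kappa^2/\tau$. Taking $\eta=\xi$ and integrating out $T$, we see that the limiting power equals $\bE[\xi e^{\Delta'-V/2}]$. By the Neyman--Pearson lemma, this is at most $\Phi(\sqrt V-z_\alpha)$.
\end{proof}

Next, we introduce notation for spacings. For $1\leq i<n$, let
\[
D_i:=X_{(i+1)}-X_{(i)},\qquad x_i:=\Phi^{-1}(i/n),\qquad \lambda_i:=n\phi(x_i).
\]
For a block $B=\{p+1,\ldots,p+m\}$ other than the last one, set $D_B:=(D_{p+1},\ldots,D_{p+m})$, $x_B:=x_{p+m}$, and $\lambda_B:=\lambda_{p+m}$. Then $m\hat\sigma_B^2=Q_m(D_B)$ and $n\hat\sigma^2=Q_n(D)$. Sums over blocks will carry weights $a(x_B)$ with $a\in C_c^\infty(\bR)$, and the last block always gets weight zero. In a fine scheme, the points $x_i$ that belong to blocks with non-zero weight stay in a compact set for large $n$, and $\lambda_B/\lambda_i\to1$ uniformly over these blocks and $i\in B$.

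For functions of positive variables $y_1,y_2,\ldots$ we write $\nabla_i:=y_i\,\partial/\partial y_i$. This operator is not affected by rescaling the variables. We set
\[
Y_i:=\tfrac12\nabla_iQ_n(D)=\sum_jc^n_{ij}D_iD_j=D_i\sum_{j>i}\big(X_{(j)}-\overline X\big),
\]
so that $Y_i\geq0$ and $\sum_iY_i=n\hat\sigma^2$. We realise the ordered sample as
\[
X_{(i)}=\Phi^{-1}\Big(\frac{E_0+\dots+E_{i-1}}{E_0+\dots+E_n}\Big),
\]
with independent standard exponential $E_i$, and write $E_B:=(E_i)_{i\in B}$. Finally, let
\[
W_n(u):=\frac1{\sqrt n}\sum_{0\leq i\leq nu}(E_i-1),\qquad W^\circ_n(u):=W_n(u)-uW_n(1).
\]
By Donsker's theorem these processes are tight and asymptotically equicontinuous. The next lemma collects standard expansions.

\begin{lemma}\label{lm:spacings}
Let $\zeta_n(x):=xW_n^\circ(\Phi(x))/\phi(x)-W_n(1)$. Uniformly for $x_i$ in a compact set,
\[
\lambda_iD_i=E_i\exp\Big(\frac{\zeta_n(x_i)+o_{\bP}(1)}{\sqrt n}\Big),\qquad Y_i=E_i\,(1+o_{\bP}(1)).
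\]
If $\langle\psi,1\rangle=0$ and $\psi'\in C_c^\infty(\bR)$, then $\Delta_n(\psi)=\int\psi'(x)W_n^\circ(\Phi(x))\,dx+o_{\bP}(1)$.
\end{lemma}

\begin{proof}
Uniformly in $i$, we have $\sqrt n\,(\Phi(X_{(i)})-i/n)=W_n^\circ(i/n)+o_{\bP}(1)$. By the mean value theorem,
\[
\frac{\lambda_iD_i}{E_i}=\frac n{E_0+\dots+E_n}\,\exp\Big(\frac{\tilde x_i^2-x_i^2}2\Big)
\]
for some $\tilde x_i\in[X_{(i)},X_{(i+1)}]$. On compact sets, $\sqrt n(\tilde x_i-x_i)=W_n^\circ(i/n)/\phi(x_i)+o_{\bP}(1)$. This gives the first expansion. The empirical quantile function converges to $\Phi^{-1}$ in $L^1(0,1)$, so $n^{-1}\sum_{j>i}(X_{(j)}-\overline X)=\phi(x_i)+o_{\bP}(1)$ uniformly. This gives the second one. By inversion and equicontinuity, the empirical distribution function $F_n$ satisfies $\sqrt n(F_n-\Phi)=-W_n^\circ\circ\Phi+o_{\bP}(1)$ uniformly. Integration by parts gives the last claim.
\end{proof}

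We now linearise the standard deviation of a long block. Set
\[
q_m(y):=\sqrt{12\,Q_m(y)/m},\qquad w_i:=6\,\frac im\Big(1-\frac im\Big),\quad 1\leq i\leq m .
\]
Note that $m^{-1}\sum w_i\to1$ and $m^{-1}\sum w_i^2\to6/5$.

\begin{lemma}\label{lm:long}
Let $y_i=\varrho_iE_i$ with deterministic $\varrho_i$. As $m\to\infty$ and $\max_i|\varrho_i-1|\to0$, we have $q_m(y)/m\to1$ and $\max_i|\partial_iq_m(y)-w_i|\to0$ in $L^2$, and
\[
\Var\Big(q_m(y)-\sum_iw_iE_i\Big)=o(m).
\]
\end{lemma}

\begin{proof}
We have $\sum_jc^m_{ij}=m^2w_i/12$, and the total variation of $j\mapsto c^m_{ij}$ is at most $m/2$. The partial sums of $y_j-1$ are uniformly $o_{\bP}(m)$. Summation by parts gives $12m^{-2}\sum_jc^m_{ij}y_j=w_i+o_{\bP}(1)$ uniformly in $i$. Hence $q_m(y)/m\to1$ in probability, and
\[
\partial_iq_m(y)=\frac{12}{m\,q_m(y)}\sum_jc^m_{ij}y_j=w_i+o_{\bP}(1)
\]
uniformly in $i$. Since $q_m$ is a seminorm, $|\partial_iq_m|\leq\sqrt{12c^m_{ii}/m}\leq\sqrt3$. Both limits therefore hold in $L^2$. The last claim follows from the Poincar\'e inequality $\Var F(E)\leq4\sum_i\bE[(\partial_iF(E))^2]$ for the exponential law; see \citet[Chapter 4]{BGL14}.
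\end{proof}

The next lemma provides deformations of a block that change its length and keep its variance fixed. For a smooth vector field $u=\sum_{i=1}^m\beta_i\nabla_i$ on $(0,\infty)^m$, set
\[
d_u:=\sum_i\nabla_i\beta_i,\qquad \delta_u(y):=\sum_i\beta_i(y)(y_i-1)-d_u(y).
\]
In logarithmic coordinates the density of $E$ decays at least exponentially. So if $\beta_i$ and $d_u$ are bounded, and $F$ and $uF$ are bounded by polynomials, integration by parts gives
\begin{equation}\label{eq:ibp0}
\bE[(uF)(E)]=\bE[F(E)\,\delta_u(E)].
\end{equation}

\begin{lemma}\label{lm:fields}
Let $\cM\subseteq\bN$ and $0<\gamma<\inf_{m\in\cM}\gamma_m$. For each $m\in\cM$ there is a smooth field $u=\sum_i\beta_i\nabla_i$ on $(0,\infty)^m$ such that
\begin{equation}\label{eq:fields}
uQ_m=0,\qquad \bE\sum_i\beta_i(E)E_i=m,\qquad \bE[\delta_u(E)^2]\leq\Big(1+\frac1\gamma\Big)m .
\end{equation}
The functions $\beta_i$, $u\beta_i$, $d_u$, and $ud_u$ can be taken bounded and Lipschitz for the distance $\max_j|\log(y_j/y'_j)|$, with constants that do not depend on $i$ or $m$.
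\end{lemma}

\begin{proof}
First, fix $m$ and consider all smooth compactly supported fields with $uQ_m=0$. Suppose that $F(E)\in L^2$ is orthogonal to all the corresponding variables $\delta_u(E)$. By \eqref{eq:ibp0}, the distributional derivatives of $F$ along the level sets of $Q_m$ vanish. For $m\geq2$, the orthant has global coordinates given by $Q_m$, the direction of $(y_1,\ldots,y_{m-1})$, and $y_m$. In these coordinates it is the product of $(0,\infty)$ and a connected set. Hence $F$ is almost everywhere a function of $Q_m$. For $m=1$, $F$ is constant.

It follows that the $L^2$-closure of the variables $\delta_u(E)$ contains
\[
\frac m{m-I_m}\big(\Sigma_m-\bE[\Sigma_m\mid Q_m(E)]\big).
\]
This variable has covariance $m$ with $\Sigma_m$ and variance $m^2/(m-I_m)=(1+1/\gamma_m)m$. By \eqref{eq:ibp0}, $\bE[\delta_u(E)\Sigma_m]=\bE\sum_i\beta_i(E)E_i$. A close approximation, multiplied by a constant, therefore satisfies \eqref{eq:fields}. This deals with any finite set of sizes.

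If $\cM$ is infinite, then $\gamma<1/5$ by Theorem~\ref{th:gamma}. For large $m$, take
\[
\beta_i:=5(\bar w-w_i),\qquad \bar w(y):=\frac{\sum_iw_i\nabla_iq_m(y)}{q_m(y)} .
\]
The functions $q_m$ and $\bar w$ are homogeneous of degrees $1$ and $0$, so Euler's identity gives $uQ_m=0$ and $d_u=0$. Under the probability weights $c^m_{jl}y_jy_l/Q_m(y)$ on pairs $(j,l)$, the number $\bar w$ is the mean of $(w_j+w_l)/2$. The number $u\beta_i=-25\sum_jw_j\nabla_j\bar w$ is $-50$ times its variance. Moving $y$ by a distance $\varepsilon$ changes these weights by factors in $[e^{-4\varepsilon},e^{4\varepsilon}]$. This proves the uniform bounds and the Lipschitz property.

By Lemma~\ref{lm:long}, $\bar w(E)\to6/5$ in probability. Hence $m^{-1}\bE\sum_i\beta_iE_i\to1$, and by \eqref{eq:ibp0},
\[
\frac{\bE[\delta_u^2]}m=\frac1m\bE\Big[\sum_i\beta_i^2E_i+(u\beta_1)(\Sigma_m-m)\Big]\to25\int_0^1\Big(\frac65-6x(1-x)\Big)^2dx=6 .
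\]
As $6<1+1/\gamma$, multiplying $u$ by constants that tend to $1$ gives \eqref{eq:fields} for all large $m$.
\end{proof}

We now combine these deformations over all blocks. This is the key step of the proof. From now on, $\omega_k:=k/(k-1)$, so that $\|h\|^2\cE_\gamma(h)=\sum_{k\geq3}h_k^2/(1+\gamma\omega_k)$.

\begin{lemma}\label{lm:upper}
Let $\cB$ be fine, and suppose that for large $n$ all blocks but the last have sizes in $\cM$. If $0<\gamma<\inf_{m\in\cM}\gamma_m$, then $\eff(\cB,h)\leq\cE_\gamma(h)$ for every $h\in\cH$.
\end{lemma}

\begin{proof}
\emph{Step 1: the field.} Fix $a\in C_c^\infty(\bR)$, and let $A$ be the antiderivative of $a$ with $\langle A,1\rangle=0$. For $B=\{p+1,\ldots,p+m\}$, take the field of size $m$ from Lemma~\ref{lm:fields} and put $b_{p+i}:=a(x_B)\beta_i(\lambda_BD_B)$. Define
\[
v:=\frac1{\sqrt n}\sum_ib_i\nabla_i,\qquad T_n:=\frac1{\sqrt n}\sum_i\big(b_i(Y_i-1)-\nabla_ib_i\big).
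\]
The field $v$ acts on functions of $(\overline X,D)$ with $\overline X$ held fixed, and it annihilates every block variance. The vector $D$ is independent of $\overline X$ and has density proportional to $e^{-Q_n/2}$ on the positive orthant. As in \eqref{eq:ibp0},
\begin{equation}\label{eq:ibp}
\bE[vF]=\bE[FT_n]
\end{equation}
for smooth $F$ such that $F$ and $vF$ are bounded by polynomials. All functions $F$ used below have this property for each fixed $n$.

\emph{Step 2: three limits.} Let $K_n:=\frac12n^{-1/2}vQ_n=n^{-1}\sum_ib_iY_i$ and
\[
\tau_n:=\frac1n\sum_Ba(x_B)^2\,\bE[\delta_u(E_B)^2]+\|A\|^2 .
\]
We claim that for every polynomial $h$, in $L^2$,
\begin{equation}\label{eq:limits}
K_n\to\langle a,1\rangle,\qquad vT_n-\tau_n\to0,\qquad v\Delta_n(h)\to\langle h',A\rangle .
\end{equation}
Put $G_j:=\sum_{i<j}b_iD_i$, and let $\overline G$ be the mean of $G_1,\ldots,G_n$. We have $vX_{(j)}=n^{-1/2}(G_j-\overline G)$ and $\sqrt n\,vY_i=b_iY_i+\sum_jc^n_{ij}D_ib_jD_j$. Using \eqref{eq:Q}, we get
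\begin{align}
v\Delta_n(h)&=\frac1n\sum_jh'(X_{(j)})(G_j-\overline G),\label{eq:vDelta}\\
vT_n&=\frac1n\sum_Ba(x_B)^2\Big[\sum_{i=1}^m\big(\beta_i^2Y_{p+i}+(u\beta_i)(Y_{p+i}-1)\big)-ud_u\Big]\nonumber\\
&\quad+\frac1n\sum_j(G_j-\overline G)^2,\label{eq:vT}
\end{align}
where $\beta_i$, $u\beta_i$, and $ud_u$ are evaluated at $\lambda_BD_B$.

By Lemma~\ref{lm:spacings}, both $\lambda_BD_i$ and $Y_i$ equal $E_i(1+o_{\bP}(1))$, uniformly over the blocks with non-zero weight. By the uniform Lipschitz bounds, replacing them by $E_i$ changes $K_n$, $G_j$, and the first line of \eqref{eq:vT} by $o_{\bP}(1)$. The block terms then become $\sum_i\beta_i(E_B)E_{p+i}$ and $(u\delta_u)(E_B)$. Their means are $|B|$ and $\bE[\delta_u(E_B)^2]$, respectively. They are independent across blocks and have variances $O(|B|^2)$, and $\sum_B|B|^2=o(n^2)$ because $\cB$ is fine.

Chebyshev's inequality now gives the limits in probability of $K_n$ and of the first line of \eqref{eq:vT}. It also gives
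\[
G_{\lfloor nt\rfloor}=\sum_{B:\,\max B<\lfloor nt\rfloor}\frac{a(x_B)|B|}{n\phi(x_B)}+o_{\bP}(1)=\int_{-\infty}^{\Phi^{-1}(t)}a(x)\,dx+o_{\bP}(1)
\]
for each $t\in(0,1)$. Moreover, $|G_j-G_l|\leq C|X_{(j)}-X_{(l)}|$, and for some $\varepsilon>0$ the sequence $G_j$ is constant for $j\leq\varepsilon n$ and for $j\geq(1-\varepsilon)n$. Hence $\max_j|G_j-\overline G-A(X_{(j)})|\to0$ in probability. By the law of large numbers, \eqref{eq:limits} holds in probability.

The coefficients in \eqref{eq:Q} are non-negative, so $n^{-1}\sum_j(G_j-\overline G)^2\leq C\hat\sigma^2$. Therefore
\[
|K_n|+|vT_n|\leq C(1+\hat\sigma^2),\qquad |v\Delta_n(h)|^2\leq C\hat\sigma^2\,\frac1n\sum_jh'(X_j)^2 .
\]
These bounds have bounded moments of all orders, which proves \eqref{eq:limits}. They also show that $\bE[T_n^2]=\bE[vT_n]$ is bounded.

\emph{Step 3: keeping the overall variance fixed.} Assume now that $a\neq0$ and $\langle a,1\rangle=0$. Choose $a^0\in C_c^\infty(\bR)$ with $\langle a^0,1\rangle=1$, and let $v^0$, $T_n^0$, $K_n^0$ be the corresponding objects. The field
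\[
\tilde v:=K^0_nv-K_nv^0
\]
annihilates $Q_n$ and all block variances. The fields $v$ and $v^0$ are linear combinations, with constant coefficients, of the same block fields, and different block fields involve disjoint sets of coordinates. So $v$ and $v^0$ commute, and $vK_n^0=v^0K_n$.

Let $\eta$ be a smooth compactly supported function of the data \eqref{eq:data}. Apply \eqref{eq:ibp} to $v$ and $K_n^0\eta F$, then to $v^0$ and $K_n\eta F$, and subtract. We obtain
\begin{equation}\label{eq:exact}
\bE\big[\eta F\,(K_n^0T_n-K_nT_n^0)\big]=\bE[\eta\,\tilde vF].
\end{equation}
For fixed $F$, both sides are integrals of $\eta$ against finite complex measures. Hence \eqref{eq:exact} holds for every bounded measurable function $\eta$ of the data.

By \eqref{eq:fields}, we can pass to a subsequence along which $\tau_n\to\tau$, where
\[
0<\|A\|^2\leq\tau\leq(1+1/\gamma)\|a\|^2+\|A\|^2 .
\]
Take $F=e^{\ri(sT_n+t\Delta_n(h))}$ in \eqref{eq:exact}. Since $K_n\to0$ and $K^0_n\to1$, the limits \eqref{eq:limits} give \eqref{eq:stein} for polynomial $h\in\cH$, with $\kappa=\langle h',A\rangle$.

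\emph{Step 4: optimisation.} From $e_k'=\sqrt k\,e_{k-1}$ we get $A=\sum_{k\geq3}a_{k-2}e_{k-1}/\sqrt{k-1}$. Thus
\[
\kappa=\sum_{k\geq3}\sqrt{\omega_k}\,a_{k-2}h_k,\qquad \tau\leq\sum_{k\geq3}\Big(\frac1\gamma+\omega_k\Big)a_{k-2}^2 .
\]
This expression for $\kappa$ is continuous in $h\in L^2(\Phi)$, and $\Delta_n$ is an isometry on centred functions. So \eqref{eq:stein} extends to all $h\in\cH$. The centred functions in $C_c^\infty(\bR)$ are dense among the centred functions in $L^2(\Phi)$. Letting $a_{k-2}$ approach $\sqrt{\omega_k}\,h_k/(1/\gamma+\omega_k)$ and using Lemma~\ref{lm:NP}, we conclude that
\[
\|h\|^2\eff(\cB,h)\leq\sum_{k\geq3}\Big(1-\frac{\omega_k}{1/\gamma+\omega_k}\Big)h_k^2=\sum_{k\geq3}\frac{h_k^2}{1+\gamma\omega_k}.\qedhere
\]
\end{proof}

It remains to construct tests that match this bound.

\begin{lemma}\label{lm:lower}
In cases (a) and (b) of Theorem~\ref{th:main}, $\eff(\cB,h)$ is at least $\cE_{1/5}(h)$ and $\cE_{\gamma_m}(h)$, respectively.
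\end{lemma}

\begin{proof}
In case (a), let $\ell(x):=e^x$ and $\gamma:=1/5$. In case (b), choose $\ell\in C_c^\infty(\bR)$ such that $f:=\ell(\log q_m(E))$ satisfies
\[
\Cov(f,\Sigma_m)=m,\qquad \Var f=(1+\gamma)m,
\]
with $\gamma$ as close to $\gamma_m$ as we wish. This is possible by approximating $(m/I_m)\,\bE[\Sigma_m\mid Q_m(E)]$ in $L^2$ and rescaling. Formula \eqref{eq:ibp0} with all $\beta_i=1$ then gives $\bE[\ell'(\log q_m(E))]=m$.

Fix a non-zero $a\in C_c^\infty(\bR)$ with $\langle a,1\rangle=0$. Let $L_B:=\log q_{|B|}\big((\lambda_BE_i/\lambda_i)_{i\in B}\big)$, and define
\[
Z_n:=\frac1{\sqrt n}\sum_Ba(x_B)\Big[\ell\Big(\log\frac{\sqrt{12}\,\lambda_B\hat\sigma_B}{\hat\sigma}\Big)-\bE[\ell(L_B)]\Big].
\]
This is a function of \eqref{eq:data}, and it has the same law under all normal distributions.

We have $\sqrt{12}\,\hat\sigma_B=q_{|B|}(D_B)$, and $q_{|B|}$ is homogeneous and non-decreasing in each positive argument. Lemma~\ref{lm:spacings} and the equicontinuity of $\zeta_n$ therefore give, uniformly over the blocks with non-zero weight,
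\[
\log\frac{\sqrt{12}\,\lambda_B\hat\sigma_B}{\hat\sigma}=L_B+\frac{\zeta_n(x_B)-\sqrt n\log\hat\sigma+o_{\bP}(1)}{\sqrt n}.
\]
The variables $\ell'(L_B)$ are independent, with means $(1+o(1))|B|$ and variances $O(|B|^2)$; in case (a) this follows from Lemma~\ref{lm:long}. Expand $\ell$ to first order, approximate $a\zeta_n$ by step functions, and apply Chebyshev's inequality on each step. The term with $\sqrt n\log\hat\sigma=O_{\bP}(1)$ drops out because $\langle a,1\rangle=0$. We get
\begin{equation}\label{eq:Z}
Z_n=\frac1{\sqrt n}\sum_Ba(x_B)\sum_{i\in B}(E_i-1)+\int a\,\zeta_n\,d\Phi+R_n+o_{\bP}(1),
\end{equation}
where
\[
R_n:=\frac1{\sqrt n}\sum_Ba(x_B)r_B,\qquad r_B:=\ell(L_B)-\bE[\ell(L_B)]-\sum_{i\in B}(E_i-1).
\]

Up to independent centred errors of variance $o(|B|)$, the variable $r_B$ equals $\sum_i(w_i-1)(E_{p+i}-1)$ in case (a), by Lemma~\ref{lm:long}, and is a copy of $f-\bE[f]-(\Sigma_m-m)$ in case (b). In both cases
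\[
\Var r_B=(\gamma+o(1))|B|,\qquad \Cov\Big(r_B,\sum_{i\in B}E_i\Big)=o(|B|).
\]
By the Lindeberg theorem applied to these approximations, $(W_n,R_n)$ converges to a Brownian motion and an independent centred normal variable with variance $\gamma\|a\|^2$.

Summation by parts and $\langle a,1\rangle=0$ show that the first two terms of \eqref{eq:Z} add up to $\int(xa(x)-a'(x))W_n^\circ(\Phi(x))\,dx+o_{\bP}(1)$. By Lemma~\ref{lm:spacings},
\[
Z_n=\Delta_n(\psi)+R_n+o_{\bP}(1),\qquad \psi:=\sum_{k\geq3}\omega_k^{-1/2}a_{k-2}e_k,
\]
since $\psi$ is the centred antiderivative of $xa-a'$.

Approximating $h$ in $L^2(\Phi)$ by centred functions with derivative in $C_c^\infty(\bR)$, we see that $(Z_n,\Delta_n(h))$ is asymptotically normal. The limiting covariance is $\langle\psi,h\rangle$, and the limiting variance of $Z_n$ is $V:=\|\psi\|^2+\gamma\|a\|^2$. Rejecting when $Z_n>z_\alpha\sqrt V$ is thus a $\cB$-test. By Le Cam's third lemma, its power tends to $\Phi(\langle\psi,h\rangle/\sqrt V-z_\alpha)$. Finally, by the Cauchy--Schwarz inequality and density,
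\[
\sup_a\frac{\langle\psi,h\rangle}{\sqrt V}=\sup_a\frac{\sum_k\omega_k^{-1/2}a_{k-2}h_k}{\big(\sum_k(\omega_k^{-1}+\gamma)a_{k-2}^2\big)^{1/2}}=\Big(\sum_{k\geq3}\frac{h_k^2}{1+\gamma\omega_k}\Big)^{1/2}.
\]
In case (b), we then let $\gamma\to\gamma_m$.
\end{proof}

We are now in a position to prove both theorems.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bounds are given by Lemma~\ref{lm:lower}. For the upper bounds we use Lemma~\ref{lm:upper} and the continuity of $\cE_\gamma(h)$ in $\gamma$. In case (a), take any $\gamma\in(0,1/5)$ and $\cM=\{m:m\geq m_0\}$, with $m_0$ large enough; this is allowed by Theorem~\ref{th:gamma}. In case (b), take $\cM=\{m\}$ and let $\gamma\uparrow\gamma_m$. In case (c), take $\cM=\bN$ and let $\gamma\uparrow\gamma_*$. The numerical bounds follow from $\cE_\gamma(h)<1/(1+\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:blind}]
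We use Prokhorov's theorem in its multivariate form; see \cite{BC16}. It states that standardised sums of i.i.d. vectors with a finite non-singular covariance matrix converge to the normal law in total variation, provided that some convolution power of their law has a non-zero absolutely continuous component.

Since $\cB$ is not fine, there are $0<t_0<t_1<1$ and a subsequence along which one block $B_n\in\cB_n$ contains all integers in $[nt_0,nt_1]$. Choose an open interval $J$ that does not contain $0$ and whose closure lies in $(\Phi^{-1}(t_0),\Phi^{-1}(t_1))$. Choose a non-zero $g\in C_c^\infty(J)$ that is orthogonal to $1$, $x$, and $x^2$. Let $\mathcal F_n$ be generated by the set $\{i:X_i\in J\}$ and the observations outside $J$, and let
\[
V_n:=\sum_{i:\,X_i\in J}(X_i,X_i^2),\qquad T_n:=\Delta_n(g).
\]
With probability tending to one, all observations in $J$ have ranks in $B_n$. This event belongs to $\mathcal F_n$, and on it the data \eqref{eq:data} are determined by $\mathcal F_n$ and $V_n$.

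Given $\mathcal F_n$, the observations in $J$ are i.i.d. truncated normal. The functions $1$, $x$, $g'$ are linearly independent on $J$. So the map $(y_1,y_2,y_3)\mapsto\sum_j(y_j,y_j^2,g(y_j))$ has a non-zero Jacobian somewhere in $J^3$, and Prokhorov's theorem applies to $(X,X^2,g(X))$. The last coordinate is centred and uncorrelated with the first two. Hence the conditional law of $(V_n,T_n)$ is within $o_{\bP}(1)$, in total variation, of a product measure whose second factor is centred normal with variance $\|g\|^2$.

Let $h=g$ or $h(x)=g(x)+g(-x)$. In both cases $\Delta_n(h)-T_n$ is $\mathcal F_n$-measurable. As $T_n$ is bounded in $L^2$, condition \eqref{eq:stein} holds with $\tau=\kappa=\|g\|^2$. We have $\|h\|^2=\|g\|^2$ in the first case and $\|h\|^2=2\|g\|^2$ in the second, so Lemma~\ref{lm:NP} gives both claims.
\end{proof}

\begin{remark}
The blocks must be disjoint for such bounds to hold. The variances of the overlapping blocks $\{i,i+1\}$ determine all spacings, and hence the whole ordered sample up to a shift.
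\end{remark}

\section{Example: the 20/60/20 test and Student's t alternatives}\label{S:example}

Let $z>0$ solve $z\tilde q=(1-2\tilde q)\phi(z)$, where $\tilde q:=\Phi(-z)\approx0.19809$. The statistic of \cite{JP21} is
\[
N=\frac{\sqrt n}{\rho}\cdot\frac{\hat\sigma_L^2+\hat\sigma_R^2-2\hat\sigma_M^2}{\hat\sigma^2},\qquad\rho\approx1.7885,
\]
where the blocks $L$, $M$, $R$ are cut at the ranks $\lfloor n\tilde q\rfloor$ and $\lfloor n(1-\tilde q)\rfloor$. The proof of their central limit theorem shows that $N=\Delta_n(\psi)/\rho+o_{\bP}(1)$. Here $\psi$ is centred and continuous, $\|\psi\|=\rho$, and with $\mu_R:=\phi(z)/\tilde q\approx1.4052$,
\[
\psi'(x)=\begin{cases}2\,(x-\mu_R\operatorname{sgn}x)/\tilde q,&|x|>z,\\ -4x/(1-2\tilde q),&|x|<z.\end{cases}
\]

\begin{corollary}\label{cor:N}
Against local Student's t alternatives, the right-sided $N$ test has efficiency $2\mu_R^4/(3\rho^2)\approx0.8125$. If a scheme $\cB$ is fine, and in particular if $\eff(\cB,h)>0$ for all $h\in\cH$, then every $\cB$-test has efficiency at most $17/21$ against these alternatives. Every such test is strictly less efficient than the $N$ test.
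\end{corollary}

\begin{proof}
Let $X$ be standard normal. We have $\langle\psi,H_4\rangle=\langle\psi',H_3\rangle$ with $H_3(x)=x^3-3x$. The linear term cancels, because the tail and central variances are equal. Therefore
\[
\langle\psi,H_4\rangle=4\big(\Cov(X,X^3\mid X>z)-\bE[X^4\mid|X|<z]\big).
\]
The formulas for truncated normal moments and the identity $z=(1-2\tilde q)\mu_R$ give
\begin{align*}
\Cov(X,X^3\mid X>z)&=3+(1-2\tilde q)(z^2+3)\mu_R^2-(z^2+2)\mu_R^2,\\
\bE[X^4\mid|X|<z]&=3-2\tilde q\,(z^2+3)\mu_R^2 .
\end{align*}
Hence $\langle\psi,H_4\rangle=4\mu_R^2$. By Le Cam's third lemma, the efficiency is $\langle\psi,e_4\rangle^2/\rho^2=2\mu_R^4/(3\rho^2)$. Since $\mu_R>1.405$ and $\rho<1.789$, it exceeds $0.811$.

By Theorem~\ref{th:blind}, a scheme with positive efficiency for all scores is fine. For a fine scheme, Theorems~\ref{th:gamma} and~\ref{th:main} give $\eff(\cB,h)\leq3/(3+4\gamma_*)\leq17/21<0.810$ whenever $h$ is a multiple of $e_4$.
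\end{proof}

\begin{remark}
Corollary~\ref{cor:N} does not say that 20/60/20 is the best coarse split. For instance, a numerical evaluation of truncated normal moments gives an efficiency of about $0.93$ against Student's t alternatives for the test based on $\log\hat\sigma_L^2+\log\hat\sigma_R^2-2\log\hat\sigma_M^2$ and the 10/80/10 split. The corollary says that every scheme which matches or beats $N$ against these alternatives has an undetectable local alternative.
\end{remark}

\section{Concluding remarks}\label{S:conclude}

We have computed the local power available from the variances of small disjoint quantile blocks, both for growing blocks and for blocks of a fixed size, and the maximin efficiency over all deterministic partitions. Refining the partition removes the undetectable directions, but it always loses more than $15\%$ of the information.

Two numerical questions remain open. The constant $\gamma_*$ is defined explicitly by \eqref{eq:gamma}, but we have only located it in $[3/17,1/5)$, and we have not identified the block size $m_*$. We also do not know the largest efficiency against Student's t alternatives among the schemes that are not fine. Partitions chosen from the data are not covered by our results.

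\appendix
\section{Bounds for the block constants}\label{A:gamma}

In this appendix we prove Theorem~\ref{th:gamma}. The notation introduced here is local.

\subsection*{Reduction to uniform variables}
Let $m\geq2$, $r:=m-2$, $\theta:=1-1/m$, and $S:=E_1+\dots+E_{m-1}$. Rescale the points $0,E_1,E_1+E_2,\ldots,S$ to the interval $[-1,1]$. The inner points become the order statistics of independent uniform variables $U_1,\ldots,U_r$, which are independent of $S$. Thus $Q_m(E)=S^2R/4$, where
\[
R:=2+\theta\sum_iU_i^2-\frac1m\sum_{i\neq j}U_iU_j .
\]
Write $\mu:=\bE[R]$, $Y:=R-\mu$, and $\mu_k:=\bE[Y^k]$. Then
\begin{equation}\label{eq:moments}
\begin{split}
\mu&=\frac13\Big(m+3+\frac2m\Big),\\
\mu_2&=\frac{4\theta^2r}{45}+\frac{2r(r-1)}{9m^2}=\frac1{45}\Big(4m-6-\frac{30}m+\frac{52}{m^2}\Big).
\end{split}
\end{equation}
Let $\Lambda_m:=\bE[\Var(S\mid Q_m(E))]$, so that $m-I_m=1+\Lambda_m$. The bound $\gamma_m\geq3/17$ is equivalent to
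\begin{equation}\label{eq:target}
20\Lambda_m\geq3m-20 .
\end{equation}
This is trivial for $m\leq6$, so we assume that $m\geq7$.

\subsection*{An integration by parts identity}
Let $B_i:=\sum_{j\neq i}U_j$, and define
\[
u:=\sum_i(1-U_i^2)\Big(\frac\theta3U_i-\frac{B_i}{2m}\Big)\frac\partial{\partial U_i},\qquad G:=uR .
\]
The field $u$ is tangent to the boundary of the cube and has divergence $-Y$. Hence $\bE[Yf(Y)]=\bE[Gf'(Y)]$ for polynomials $f$. In particular,
\begin{equation}\label{eq:G}
\bE[G]=\mu_2,\qquad\bE[GY]=\mu_3/2,\qquad\bE[GY^2]=\mu_4/3 .
\end{equation}
We claim that
\begin{equation}\label{eq:varG}
\Var G\leq\tfrac4{25}\,\mu_2 .
\end{equation}
Since $\partial R/\partial U_i=2(\theta U_i-B_i/m)$, we have $G=G_0+G_1$, where
\begin{align*}
G_0&:=\frac{2\theta^2}3\sum_i(U_i^2-U_i^4)+\frac1{m^2}\sum_{i\neq j}(1-U_i^2)U_j^2,\qquad G_1:=\frac1m\sum_{j\neq k}U_jU_kC_{jk},\\
C_{jk}&:=-\frac{5\theta}6(2-U_j^2-U_k^2)+\frac1m\sum_{i\neq j,k}(1-U_i^2).
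\end{align*}
By the symmetry of signs, $G_0$ and $G_1$ are uncorrelated, and so are the terms of $G_1$ for different pairs $\{j,k\}$.

Under the law with density $9U_1^2U_2^2$, the variables $1-U_1^2$ and $1-U_2^2$ have mean $2/5$ and variance $12/175$. Under this law $C_{12}$ has mean $-2/m$, and we get
\[
\Var G_1=\frac{2r(r-1)}{9m^2}\Big[\frac4{m^2}+\frac{2\theta^2}{21}+\frac{4(m-4)}{45m^2}\Big].
\]
The bracket is a convex quadratic in $1/m$. It equals $2/21$ at $1/m=0$ and is less than $0.158$ at $1/m=1/7$. So it is less than $4/25$.

Next, $\Var(U_i^2)=4/45$ and $\Var(U_i^2-U_i^4)=4/525$. The second sum in $G_0$ is affine in each $U_i^2$, with slope at most $r-1$ in absolute value. By the triangle and Efron--Stein inequalities,
\[
\sqrt{\Var G_0}\leq\frac{2\theta^2}3\sqrt{\frac{4r}{525}}+\frac{r-1}{m^2}\sqrt{\frac{4r}{45}}\leq\Big(\frac15+\frac17\Big)\theta\sqrt{\frac{4r}{45}}\leq\frac25\,\theta\sqrt{\frac{4r}{45}} .
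\]
Comparing with \eqref{eq:moments} proves \eqref{eq:varG}. By \eqref{eq:G} and the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{eq:mu3}
\mu_3\leq\tfrac45\,\mu_2,\qquad\bE[G^2]\leq\mu_2\big(\mu_2+\tfrac4{25}\big).
\end{equation}

\subsection*{The lower bound}
The field $v:=SR\,u-\frac12GS^2\,\partial/\partial S$ annihilates $S^2R$. The variable $S$ has the gamma law with shape $m-1$, so integration by parts gives $\bE[vF]=\bE[FT]$, where
\[
T:=S\big(RY-G-\tfrac12G(S-m)\big).
\]
Consequently, $\bE[T\mid Q_m(E)]=0$ and $\bE[TS]=-\frac12m(m-1)\mu_2$.

The moments $\bE[S^2(S-m)^j]$ for $j=0,1,2$ are $m(m-1)$ times $1$, $1$, and $m+2$. Using also \eqref{eq:G}, we get
\begin{align*}
\frac{4\,\bE[T^2]}{m(m-1)}&=4\,\bE[R^2Y^2]-12\,\bE[RYG]+(m+10)\bE[G^2]\\
&=4\mu^2\mu_2+2\mu\mu_3+(m+10)\bE[G^2].
\end{align*}
Since $\bE[T\mid Q_m(E)]=0$, the Cauchy--Schwarz inequality gives $(\bE[TS])^2\leq\Lambda_m\bE[T^2]$. With \eqref{eq:mu3}, this yields
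\begin{equation}\label{eq:Lambda}
\Lambda_m\geq\frac{m(m-1)\mu_2}{\Xi+(m+10)\mu_2},\qquad\Xi:=4\mu^2+\frac85\mu+\frac4{25}(m+10).
\end{equation}
So \eqref{eq:target} holds if $(17m^2-30m+200)\mu_2\geq(3m-20)\Xi$. For $m\geq7$, formula \eqref{eq:moments} gives $45\mu_2\geq4m-6-30/m$ and $45\,\Xi\leq20m^2+152m+450$. Moreover,
\begin{multline*}
(17m^2-30m+200)\Big(4m-6-\frac{30}m\Big)-(3m-20)(20m^2+152m+450)\\
=(m-19)^2(8m+26)+260m-686-\frac{6000}m,
\end{multline*}
which is positive for $m\geq7$. This proves that $\gamma_m\geq3/17$ for all $m$. Letting $m\to\infty$ in \eqref{eq:Lambda}, we also get $\liminf_m\Lambda_m/m\geq1/6$, that is, $\liminf_m\gamma_m\geq1/5$.

\subsection*{The upper bound}
By the Cauchy--Schwarz inequality, $I_m\geq\Cov(S,S\sqrt R)^2/\Var(S\sqrt R)$. Since $\Cov(S,S\sqrt R)=\bE[S\sqrt R]$, this means that
\begin{equation}\label{eq:CR}
\frac1{I_m}\leq\frac m{m-1}\Big(\bE\sqrt{1+Y/\mu}\Big)^{-2}-1 .
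\end{equation}
The difference $Y-\theta\sum_i(U_i^2-1/3)$ is bounded in every $L^p$, and $\bE[(U_i^2-1/3)^3]=16/945$. Together with \eqref{eq:moments}, this gives, up to errors $o(m^{-2})$,
\[
\frac{\mu_2}{\mu^2}=\frac4{5m}-\frac6{m^2},\qquad\frac{\mu_3}{\mu^3}=\frac{16}{35m^2},\qquad\frac{\mu_4}{\mu^4}=\frac{48}{25m^2}.
\]
It also gives $\bE|Y/\mu|^5=O(m^{-5/2})$. Uniformly in $x\geq-1$, we have
\[
\sqrt{1+x}=1+\frac x2-\frac{x^2}8+\frac{x^3}{16}-\frac{5x^4}{128}+O(|x|^5).
\]
Therefore
\[
\bE\sqrt{1+Y/\mu}=1-\frac1{10m}+\frac{197}{280m^2}+o(m^{-2}).
\]
Substituting this into \eqref{eq:CR}, we obtain
\[
\gamma_m\leq\frac15-\frac{31}{175\,m}+o\Big(\frac1m\Big).
\]
Hence $\gamma_m\to1/5$, and $\gamma_m<1/5$ for all large $m$. The infimum $\gamma_*$ is therefore less than $1/5$ and is attained. This completes the proof of Theorem~\ref{th:gamma}. \qed

\end{document}
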